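# Metric regularity of the Kojima function excludes branching in one-parametric semidefinite programs with a single block

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider nonlinear semidefinite programs with one matrix constraint and $C^2$ data depending on one real parameter. The Kojima function of such a family has one more unknown than it has components. We show that its metric regularity, jointly in all unknowns, is equivalent to strong regularity after one scalar Lipschitz equation has been appended. In this case the KKT points form locally a single arc. The arc is piecewise smooth even where the Kojima function is not: if strict complementarity fails with rank defect $k$, then $2^k$ smooth pieces suffice, and this number is sharp.

The equivalence holds for all one-parametric programs over a symmetric cone if and only if the cone is irreducible. In particular, it fails in classical nonlinear programming with two inequalities. For real symmetric matrices it also fails with two parameters.

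**Keywords:** metric regularity, Lipschitz submersion, Kojima function, piecewise smooth function, parametric semidefinite programming, symmetric cone.

**AMS subject classification:** 49J52, 49J53, 90C22, 90C31.

## 1 Introduction

Kojima [12] wrote the Karush-Kuhn-Tucker (KKT) conditions of an optimization problem as a square system of Lipschitz equations. Much work has gone into deciding whether metric regularity of this system implies strong regularity. For polyhedral constraints the implication is due to Dontchev and Rockafellar [7]. For semidefinite constraints Fusek [9] obtained it under a condition on the topological degree. His argument rests on the fact that the Kojima function is weakly almost piecewise smooth: the set where it fails to be piecewise smooth is too small to separate a ball.

The degree condition was removed at local minimizers by Chen, Chen, Sun and Zhang [4]. Ma and Sun [14] removed it at arbitrary KKT points and for all $C^2$-cone reducible sets; see also [16]. For square systems, therefore, the semidefinite cone behaves like the orthant.

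We ask what metric regularity means when the problem depends on a parameter and this parameter is counted among the unknowns. For smooth equations it is the full rank condition of path-following methods. It permits turning points and guarantees that the solutions form a curve. For Kojima functions of classical nonlinear programs the latter conclusion is false. The KKT conditions of
$$\min\ -\tfrac12(x_1^2+x_2^2)-t(x_1+x_2)\quad\text{s.t.}\quad x_1\le0,\ x_2\le 0 \tag{1.1}$$
reduce to the metrically regular system $|z_1|=t$, $|z_2|=t$, whose solution set consists of four rays.

We shall see that this cannot happen for a single semidefinite constraint, however badly strict complementarity fails. The reason lies in the dimension count of [9, Lemma 4.6]. There the matrices of corank at least two need only have codimension two, but their codimension is three. The spare dimension accommodates one parameter, and in general no more.

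The classical theory of one-parametric programs relies on stronger assumptions. Kojima and Hirabayashi [13] obtain a piecewise smooth curve by requiring full rank on every cell of the underlying subdivision, and Jongen, Jonker and Twilt [10] treat generic families. For reasons of dimension, the analogous rank condition on the strata of matrices of fixed rank excludes every solution of corank at least two. For linear semidefinite programs, Bellon et al. [2] classify the possible local behaviors and obtain smooth trajectories under uniqueness and strict complementarity. Our results allow any corank and require neither local optimality nor genericity.

The topological background is the work of Church and Timourian [5]; see also [15, §11]. They showed that a sufficiently smooth map $\mathbb R^d\to\mathbb R^{d-1}$, $d\ge3$, is topologically equivalent near an isolated critical point to a projection or to the cone over the Hopf map. We need a bi-Lipschitz version for homogeneous nonsmooth maps, since our induction requires a property that survives perturbations.

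Section 2 introduces Lipschitz submersions and reduces the Kojima function to a homogeneous model. Section 3 contains the bi-Lipschitz theorem just mentioned. In Section 4 we prove the main result for all irreducible symmetric cones, show that the resulting curve is piecewise smooth, and give the examples establishing sharpness.

**Notation:** All spaces are finite-dimensional and Euclidean, and $\mathbb B$ is the closed unit ball. By $\mathbb S^p$ we denote the real symmetric $p\times p$ matrices. *Homogeneous* means positively homogeneous of degree one. The *fibers* of a function are the preimages of points. A continuous function is *piecewise smooth* at a point if it is locally a selection of finitely many $C^1$ functions. These form a *local representation*.

## 2 Metrically regular functions with additional unknowns

### 2.1 Lipschitz submersions

Let $F$ be Lipschitz near $w^0\in X$ with values in $Y$. We call $r:=\dim X-\dim Y$ the **excess** of $F$. The function is **metrically regular** at $w^0$ if, for some $\kappa>0$,
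$$d(w,F^{-1}(b))\le\kappa\|b-F(w)\|\quad\text{for all }(w,b)\text{ near }(w^0,F(w^0)).$$
This forces $r\ge0$, because the image of $F$ has interior points. The function is **strongly regular** at $w^0$ if it is a bi-Lipschitz homeomorphism between neighborhoods of $w^0$ and $F(w^0)$. For $r=0$, invariance of domain shows that strong regularity is equivalent to an estimate
$$\|w-w'\|\le M\|F(w)-F(w')\|\quad\text{for all }w,w'\text{ near }w^0. \tag{2.1}$$

**Definition 2.1.** *We call $F$ a **Lipschitz submersion** at $w^0$ if there is a Lipschitz function $\tau$, defined near $w^0$ with values in $\mathbb R^r$, such that $(F,\tau)$ is strongly regular at $w^0$.*

A Lipschitz submersion is metrically regular, and its fibers are locally $r$-dimensional Lipschitz manifolds. Metric regularity and the submersion property both extend to nearby points and are invariant under bi-Lipschitz changes of coordinates.

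Both properties also persist if we add a function $R$ which is **strictly stationary** at $w^0$, i.e. whose Lipschitz constant on $w^0+\varepsilon\mathbb B$ tends to zero with $\varepsilon$. For metric regularity see [6]. For submersions apply (2.1) to $(F,\tau)$.

If a homogeneous function has one of the two properties at the origin, then by scaling it has this property everywhere. Note also that a homogeneous function which is locally Lipschitz outside the origin is globally Lipschitz.

**Lemma 2.2.** *Let $H(u,\zeta)=Cu+g(\zeta)$, where $C$ is linear and $g$ is homogeneous and Lipschitz. Let $P$ be the orthogonal projection onto $(\operatorname{im}C)^\perp$, and define the **reduced function** $L:=Pg$ with values in this subspace. Then:*

- (i) *the excess of $L$ is that of $H$ minus $\dim\ker C$,*
- (ii) *$H$ is metrically regular at the origin if and only if $L$ is,*
- (iii) *if $L$ is a Lipschitz submersion at the origin, then so is $H$.*

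*Proof.* Let $u_0$ be the projection of $u$ onto $\ker C$, and put $u_1:=Cu+(I-P)g(\zeta)\in\operatorname{im}C$. Then $(u_0,u_1,\zeta)$ are bi-Lipschitz coordinates in which $H$ becomes $(u_0,u_1,\zeta)\mapsto(u_1,L(\zeta))$. All three assertions follow. $\square$

### 2.2 Functions of Kojima type

We recall some facts from [8, Chapters II–V]. A symmetric cone $K$ is the cone of squares of a Euclidean Jordan algebra $(V,\circ)$, which we equip with the trace inner product. The cone is irreducible if and only if $V$ is simple. The main example is $V=\mathbb S^p$ with $X\circ Y=(XY+YX)/2$. Further irreducible examples are the Hermitian semidefinite cones and the second-order cones of dimension at least three.

Every $z\in V$ has a spectral decomposition $z=\sum\lambda_ic_i$ with a Jordan frame $\{c_i\}$. Its projections onto $K$ and $-K$ are
$$z_+=\sum\max\{\lambda_i,0\}c_i,\qquad z_-=z-z_+.$$
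The **corank** of $z$ is the number of zero eigenvalues. The projections are Lipschitz and directionally differentiable, and they are $C^1$ near points of corank zero [17].

A Jordan frame gives the Peirce decomposition $V=\bigoplus_{i\le j}V_{ij}$. The sum $c$ of $k$ members of the frame gives the decomposition $V=V_1\oplus V_{1/2}\oplus V_0$ into eigenspaces of multiplication by $c$. Here $V_1$ and $V_0$ are subalgebras annihilating each other. If $V$ is simple, all $V_{ij}$ with $i<j$ have the same dimension $a\ge1$. For $k\ge1$ the algebra $V_1$ is then simple of rank $k$, with
$$\dim V_1=k+a\,k(k-1)/2. \tag{2.2}$$
For $V=\mathbb S^p$ we have $a=1$ and $V_1\cong\mathbb S^k$. The cone of a simple algebra of rank two is a second-order cone.

**Definition 2.3.** *A function $F$ is of **Kojima type** over $V$ if $F(u,z)=\Phi(u,z_+,z_-)$, where $u\in\mathbb R^\ell$, $z\in V$ and $\Phi$ is $C^1$. The corank of the point $(u,z)$ is that of $z$.*

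The next lemma is a form of the usual cone reduction, cf. [1], [3], [14].

**Lemma 2.4.** *Let $F$ be of Kojima type, and let $w^0=(u^0,z^0)$ have corank $k$. Let $c$ be the sum of the idempotents belonging to the zero eigenvalues of $z^0$. There are smooth local coordinates $(u,\zeta)\in\mathbb R^{\ell'}\times V_1$, centered at $w^0$, in which*
$$F=F(w^0)+H+R,\qquad H(u,\zeta)=Cu+A\zeta_++B\zeta_-. \tag{2.3}$$
*Here $A,B,C$ are linear, $R(0)=0$, and $R$ is strictly stationary at the origin. Points with $\zeta=0$ have corank $k$, and all other points have smaller corank.*

*Proof.* For $v\in V_{1/2}$ the map $D_vz:=v\circ(c\circ z)-c\circ(v\circ z)$ is a derivation, so $\exp D_v$ is an automorphism of $V$. Write $z^0=\sum\lambda_ic_i$. The space $V_{1/2}$ is the sum of the $V_{ij}$ with $\lambda_i=0\ne\lambda_j$, and on such a summand $D_vz^0=-\lambda_jv/4$. Hence
$$(v,z',\zeta)\mapsto z=\exp(D_v)(z^0+z'+\zeta),\qquad (v,z',\zeta)\in V_{1/2}\times V_0\times V_1, \tag{2.4}$$
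is a local diffeomorphism at the origin.

The eigenvalues of $z$ are those of $z^0+z'$ in $V_0$, which are nonzero, together with those of $\zeta$ in $V_1$. This proves the assertion on coranks. Moreover,
$$z_\pm=\exp(D_v)\big((z^0+z')_\pm+\zeta_\pm\big),$$
and $(z^0+z')_\pm$ is $C^1$ in $z'$. Collect $u-u^0$, $v$ and $z'$ into a new variable $u$. Then $F$ is a $C^1$ function of $(u,\zeta_+,\zeta_-)$. Linearizing this function gives (2.3), since $\zeta\mapsto\zeta_\pm$ is Lipschitz. $\square$

## 3 Homogeneous functions which are submersions outside the origin

We begin with the classical covering argument for square systems.

**Lemma 3.1.** *Let $d\ge3$, and let $L:\mathbb R^d\to\mathbb R^d$ be homogeneous, Lipschitz and strongly regular at every nonzero point. Then $L$ is a bi-Lipschitz homeomorphism.*

*Proof.* A locally injective function cannot vanish on a ray, so $L^{-1}(0)=\{0\}$. Thus $L$ is a proper local homeomorphism of $\mathbb R^d\setminus\{0\}$ into itself, hence a covering map. This space is simply connected, so $L$ is bijective. Its inverse is homogeneous and locally Lipschitz outside the origin, and therefore Lipschitz. $\square$

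For excess one, the norm can serve as the additional equation near a ray of zeros.

**Lemma 3.2.** *Let $L$ be homogeneous and Lipschitz with excess one. Suppose that $L$ is a Lipschitz submersion at a unit vector $v$ with $L(v)=0$. Then $(L,\|\cdot\|)$ is strongly regular at $v$.*

*Proof.* Choose $\tau$ and $M$ such that, near $v$, the function $\tau$ is $M$-Lipschitz and
$$\|w-w'\|\le M\big(\|L(w)-L(w')\|+|\tau(w)-\tau(w')|\big).$$
For $w$ near $v$ and $s,s'$ in a fixed small interval around $1$ we get
$$|\tau(sw)-\tau(s'w)|\ge|s-s'|\big(\|w\|/M-\|L(w)\|\big)\ge|s-s'|/(2M).$$
By the intermediate value theorem, for $w,w'$ sufficiently close to $v$ there is $s$ with $\tau(sw)=\tau(w')$ and $|s-1|\le2M^2\|w-w'\|$. Consequently,
$$\|sw-w'\|\le M\|L(w)-L(w')\|+2M^3\|L(w)\|\,\|w-w'\|.$$
Since $\|w-sw\|\le\big|\|w\|-\|w'\|\big|+\|sw-w'\|$, it follows that
$$\big(1-4M^3\|L(w)\|\big)\|w-w'\|\le\big|\|w\|-\|w'\|\big|+2M\|L(w)-L(w')\|.$$
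As $L(v)=0$, this gives (2.1) for $(L,\|\cdot\|)$. $\square$

**Theorem 3.3.** *Let $d\ge3$, and let $L:\mathbb R^d\to\mathbb R^{d-1}$ be homogeneous, Lipschitz and a Lipschitz submersion at every nonzero point.*

- (i) *If $L^{-1}(0)=\{0\}$, then $d=4$ and $L:\mathbb R^4\setminus\{0\}\to\mathbb R^3\setminus\{0\}$ is not null-homotopic.*
- (ii) *If $L^{-1}(0)\ne\{0\}$, then $L$ is a Lipschitz submersion at the origin.*

*Proof.* (i) A proper topological submersion over a connected manifold, whose fibers are manifolds without boundary, is a locally trivial bundle [11, Essay II, §1]. This applies to $L:\mathbb R^d\setminus\{0\}\to\mathbb R^{d-1}\setminus\{0\}$. Its fiber $\Sigma$ is a finite union of circles.

Since $\pi_{d-2}(\mathbb R^d\setminus\{0\})=0$, the homotopy sequence gives an injection
$$\mathbb Z=\pi_{d-2}(\mathbb R^{d-1}\setminus\{0\})\longrightarrow\pi_{d-3}(\Sigma),$$
understood as a map of sets when $d=3$. The target is infinite only for $d=4$. In that case $\pi_3(\Sigma)=0$, so $L$ induces an injection on $\pi_3(\mathbb R^4\setminus\{0\})=\mathbb Z$.

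(ii) We show that each nonzero fiber is a single line, and then construct $\tau$ in the manner of a Lyapunov function.

*Step 1: orientation of the fibers.* A *box* is an open set $U\subset\mathbb R^d\setminus\{0\}$ with an orientation preserving bi-Lipschitz homeomorphism $(L,\sigma):U\to O\times I$, where $O$ is an open ball and $I$ is a bounded open interval. Replacing $\sigma$ by $-\sigma$ if necessary, we see that every nonzero point lies in arbitrarily small boxes.

The transition maps have the form $(b,s)\mapsto(b,\theta(b,s))$ and preserve orientation, so $\theta$ is locally increasing in $s$. Hence the fibers in $\mathbb R^d\setminus\{0\}$ are oriented one-dimensional manifolds. Positive dilations preserve their orientations. Covering a compact arc by finitely many boxes gives the following property, in both the forward and the backward direction:

$(*)$ If an open set is reached from $w$ by moving along the fiber, then it is reached in the same direction from every point near $w$.

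*Step 2: the rays of zeros.* By Lemma 3.2 and compactness, $L$ has finitely many unit zeros $v_1,\dots,v_q$, where $q\ge1$. On the unit sphere, $L$ maps a neighborhood of each $v_i$ homeomorphically onto a neighborhood of $0$.

After multiplying $L$ by a large constant, the set $\{w\mid\|L(w)\|<\|w\|\}$ is therefore a union of open cones $\Gamma_i\ni v_i$ whose closures meet only at the origin. Each map
$$(L,\|\cdot\|):\Gamma_i\to\{(b,\rho)\mid\|b\|<\rho\}$$
is a homeomorphism and is strongly regular at every point. Thus the fiber over $b$ meets $\Gamma_i$ in one *tail*, parametrized by $\|w\|\in(\|b\|,\infty)$. Since $\Gamma_i$ is connected, its tails are either all outgoing or all incoming.

*Step 3: each nonzero fiber is a line.* For $b\ne0$ the fiber $L^{-1}(b)$ is closed, and removing its tails leaves a compact set. Each component is thus a circle or a line running from an incoming tail to an outgoing tail. Every tail is an end of such a line.

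The set $E:=\mathbb R^d\setminus L^{-1}(0)$ is connected because $d\ge3$. Let $E_0\subset E$ consist of the points on circles, and let $E_{ij}$ consist of the points on lines from $\Gamma_i$ to $\Gamma_j$. The sets $E_{ij}$ are open by $(*)$. The set $E_0$ is open as well. Indeed, a circle in $L^{-1}(b)$ has a bounded neighborhood whose boundary misses $L^{-1}(b)$. This boundary also misses nearby fibers, so their components through nearby points are bounded.

These open sets partition $E$, and $E\ne E_0$. Hence $E=E_{ij}$ for one pair $(i,j)$. It follows that $q=2$, with one incoming cone $\Gamma_-$ and one outgoing cone $\Gamma_+$. Every nonzero fiber has only one outgoing tail and is therefore a single line.

*Step 4: construction of $\tau$.* Call a function $\eta$ *steep* at $w$ if there are $\delta>0$ and a box around $w$ in which
$$\eta(w'')-\eta(w')\ge\delta\|w''-w'\|\quad\text{whenever }L(w'')=L(w'),\ \sigma(w'')\ge\sigma(w').$$
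If $\eta$ is Lipschitz and steep at $w$, then $(L,\eta)$ satisfies (2.1) near $w$, as one sees in the coordinates of the box. For homogeneous $\eta$, the points of steepness form an open cone.

Define $\eta_0(w):=\pm(\|w\|-\|L(w)\|)$ on $\Gamma_\pm$ and $\eta_0:=0$ elsewhere. This function is homogeneous, Lipschitz, nondecreasing along the fibers, and steep on $\Gamma_-\cup\Gamma_+$.

Next, let $\|L(w^*)\|=1$. Choose a box $(L,\sigma):U\to O\times(-2\varepsilon,2\varepsilon)$ around $w^*$ with $\sigma(w^*)=0$ and $0\notin O$. Each fiber over $O$ is a line meeting $U$ in one arc. Define $\varphi$ on $L^{-1}(O)$ by
$$\varphi:=\begin{cases}-\varepsilon&\text{before this arc},\\ \max\{-\varepsilon,\min\{\sigma,\varepsilon\}\}&\text{on this arc},\\ \varepsilon&\text{after this arc}.\end{cases}$$
Applying $(*)$ to the open sets $U\cap\{\pm\sigma>\varepsilon\}$ shows that $\varphi$ is constant near each point outside $U$. Hence $\varphi$ is locally Lipschitz. Since $U$ is bounded, $\varphi=\pm\varepsilon$ at all points of $\Gamma_\pm\cap L^{-1}(O)$ of sufficiently large norm.

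Take a Lipschitz function $\chi\ge0$ with compact support in $O$ and $\chi=1$ near $L(w^*)$. Put $\psi(b):=\|b\|\chi(b/\|b\|)$, $\psi(0):=0$, and
$$\eta(w):=\psi(L(w))\,\varphi\big(w/\|L(w)\|\big),$$
with $\eta(w):=0$ where the first factor vanishes. This function is homogeneous and locally Lipschitz on $E$. Near a nonzero zero of $L$ it equals $\pm\varepsilon\,\psi\circ L$. Hence it is Lipschitz. It is also nondecreasing along the fibers and steep at $w^*$.

The part of the unit sphere outside $\Gamma_-\cup\Gamma_+$ is a compact subset of $E$. It is therefore covered by the steepness cones of finitely many such functions $\eta_1,\dots,\eta_N$. The sum $\tau:=\eta_0+\dots+\eta_N$ is homogeneous, Lipschitz and steep at every nonzero point. Lemma 3.1, applied to $(L,\tau)$, completes the proof. $\square$

## 4 Applications to one-parametric semidefinite programming

Let $K\subset V$ be a symmetric cone, and consider
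$$\min_{x\in\mathbb R^n}f(x,t)\quad\text{s.t.}\quad h(x,t)=0,\quad G(x,t)\in-K, \tag{4.1}$$
where $t\in\mathbb R$ and $f,h,G$ are $C^2$. For $V=\mathbb S^p$ the last constraint is $G(x,t)\preceq0$. The Kojima function
$$F(x,y,z,t):=\begin{pmatrix}D_xf(x,t)+[D_xh(x,t)]^Ty+[D_xG(x,t)]^*z_+\\ h(x,t)\\ G(x,t)-z_-\end{pmatrix} \tag{4.2}$$
is of Kojima type and has excess one. Its zeros correspond to the KKT points $(x,y,z_+)$ at the parameter value $t$, and this correspondence is locally bi-Lipschitz. The corank of $z$ is the rank defect in the strict complementarity condition.

### 4.1 The equivalence

By (2.2), the exceptional dimension four does not occur for real symmetric matrices. It does occur for complex Hermitian matrices of corank two. The following lemma disposes of this case.

**Lemma 4.1.** *Let $K=\{(s,x)\in\mathbb R\times\mathbb R^3\mid\|x\|\le s\}$, and let $L(z)=Az_++Bz_-$ with linear maps $A,B:\mathbb R^4\to\mathbb R^3$. If $L^{-1}(0)=\{0\}$, then $L:\mathbb R^4\setminus\{0\}\to\mathbb R^3\setminus\{0\}$ is null-homotopic.*

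*Proof.* On $[0,1]\times\mathbb B$ define
$$\Lambda(\theta,x):=\theta A(1,x)+(1-\theta)B(-1,x).$$
If $(\theta,x)$ is a boundary point, then $z=(2\theta-1,x)$ has $z_+=\theta(1,x)$ and $z_-=(1-\theta)(-1,x)$. Hence $\Lambda(\theta,x)=L(z)\ne0$ on the boundary.

Let $T$ be the set of $\theta$ for which $\Lambda(\theta,\cdot)$ has a zero in $\mathbb B$. It is closed, and $0\notin T$. For $\theta\in T$, the zero set of the affine map $\Lambda(\theta,\cdot):\mathbb R^3\to\mathbb R^3$ meets $\mathbb B$ but not its boundary. It is thus a single interior point, and the affine map is invertible. So $T$ is also open, and therefore empty.

We have extended $L$ without zeros from the boundary of the cylinder $[-1,1]\times\mathbb B$ to the whole cylinder. This proves the assertion. $\square$

**Theorem 4.2.** *Let $V$ be simple, and let $F$ be of Kojima type over $V$ with excess zero or one. Then the following statements are equivalent:*

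- (i) *$F$ is metrically regular at $w^0$,*
- (ii) *$F$ is a Lipschitz submersion at $w^0$.*

*Proof.* Only (i) $\Rightarrow$ (ii) needs proof. We use induction on the corank $k$ of $w^0$, simultaneously for all $V$ and $F$. For $k=0$ the function is $C^1$ with surjective derivative, and the assertion is clear.

Let $k\ge1$. By Lemmas 2.4 and 2.2 it suffices to treat the reduced function
$$L(\zeta)=PA\zeta_++PB\zeta_-,\qquad\zeta\in V_1,$$
at the origin. This function has excess zero or one, and by homogeneity it is metrically regular everywhere.

Suppose that $k=1$, so that $V_1=\mathbb R$. For excess one the target is $\{0\}$, and we take $\tau(\zeta)=\zeta$. For excess zero, openness forces the two slopes of $L$ to have the same nonzero sign, so $L$ is bi-Lipschitz.

Suppose that $k\ge2$. Then $d:=\dim V_1\ge3$ by (2.2). The function $L$ is of Kojima type over the simple algebra $V_1$, and every nonzero point has corank less than $k$. By induction, $L$ is a Lipschitz submersion outside the origin. For excess zero we apply Lemma 3.1. For excess one we apply Theorem 3.3. Its case (i) would require $d=4$, hence $k=a=2$, and would contradict Lemma 4.1. Thus case (ii) holds. $\square$

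The case of excess zero also follows from [14]. For excess one we obtain the announced description of the KKT set.

**Corollary 4.3.** *Let $K$ be irreducible, and let the function (4.2) be metrically regular at a zero $w^0$. Then there are open neighborhoods $U$ of $w^0$ and $O$ of $0$, an open interval $I$ and a bi-Lipschitz homeomorphism $\Psi:O\times I\to U$ such that*
$$F^{-1}(b)\cap U=\Psi(\{b\}\times I)\quad\forall b\in O.$$

*Proof.* Invert $(F,\tau)$ on a product neighborhood. $\square$

Thus the KKT set of (4.1), and that of every small canonical perturbation, is locally one arc.

**Remark:** Further blocks and scalar inequalities may be present, provided strict complementarity fails in at most one irreducible block. The projections in the other blocks are then locally $C^1$ and can be absorbed into $\Phi$.

For arbitrary symmetric cones, the exceptional zeros are at least isolated.

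**Proposition 4.4.** *Let $F$ be of Kojima type over any $V$, with excess one, and let it be metrically regular at a zero $w^0$. Then $F$ is a Lipschitz submersion at every zero $w\ne w^0$ near $w^0$.*

*Proof.* We use the following result of Ma and Sun [14, Theorem 3.4 and Lemma 2.4]: a function $A\zeta_++B\zeta_-$ of excess zero which is open and has discrete fibers near the origin is a local homeomorphism there. Metric regularity gives openness and, by [9, Theorem 2.2], discreteness. For such functions it therefore implies strong regularity.

Write $F=H+R$ as in (2.3), and let $v$ be a unit zero of $H$. Apply Lemma 2.4 to $H$ at $v$, obtaining a model $C'u'+A'\zeta'_++B'\zeta'_-$. The ray through $v$ consists of zeros of $H$ of constant corank. It is thus a smooth curve in $\{\zeta'=0\}$, and its tangent lies in $\ker C'$. Hence the reduced function at $v$ has excess zero and is strongly regular.

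By Lemmas 2.2 and 3.2, $(H,\|\cdot\|)$ is strongly regular at $v$. By homogeneity it satisfies (2.1) locally, with one constant, throughout an open cone around $v$. The same is true of $(H+R,\|\cdot\|)$ at points of this cone close to the origin. Finitely many of these cones contain all small nonzero zeros of $F$, because $H(w)=o(\|w\|)$ at such zeros. $\square$

### 4.2 Piecewise smoothness of the KKT curve

For $V=\mathbb S^p$, the Kojima function is not piecewise smooth at points of corank at least two [9, Lemma 4.7 and its proof]. We now show that its curve of zeros is piecewise smooth nevertheless. Limits of derivatives are always taken through points of differentiability.

**Lemma 4.5.** *Let $\gamma$ be Lipschitz on an open interval, and suppose that $\gamma'$ has one-sided limits $\gamma'_\pm(s)$ at every $s$. Suppose that $\{s\mid\gamma'_+(s)\ne\gamma'_-(s)\}$ is a disjoint union of sets $T_1,\dots,T_k$, where every point of $T_j$ is isolated in $T_j$. Then $\gamma$ has everywhere a local representation with at most $2^k$ members.*

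*Proof.* For each $j$ choose pairwise disjoint intervals $(s-\rho_s,s+\rho_s)$, $s\in T_j$. Let $e_j$ be the indicator function of $\bigcup_{s\in T_j}[s,s+\rho_s)$. Fix a compact subinterval $J$, and for $\alpha\in\{0,1\}^k$ put
$$E_\alpha:=\operatorname{cl}\{s\in J\mid(e_1(s),\dots,e_k(s))=\alpha\}.$$
These sets cover $J$.

Near $s\in T_j\cap E_\alpha$, the set $E_\alpha$ lies in $[s,\infty)$ if $\alpha_j=1$ and in $(-\infty,s]$ otherwise. Define $g(s)$ to be $\gamma'_+(s)$ or $\gamma'_-(s)$ accordingly. At the other points of $E_\alpha$ let $g$ be the common one-sided limit. Then $g$ is continuous on $E_\alpha$. Since difference quotients are averages of $\gamma'$,
$$\frac{\gamma(s'')-\gamma(s')}{s''-s'}\to g(s)\quad\text{as }s',s''\to s\text{ in }E_\alpha,\ s'\ne s''.$$
These are the hypotheses of Whitney's extension theorem [18], which extends $\gamma|_{E_\alpha}$ to a $C^1$ function. $\square$

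**Theorem 4.6.** *Let $K$ be any symmetric cone, and let the function (4.2) be a Lipschitz submersion at a zero $w^0=(x^0,y^0,z^0,t^0)$ of corank $k$. Then the arclength parametrization of $F^{-1}(0)$ is piecewise smooth at $w^0$, with a local representation of at most $2^k$ members.*

*If $F(\cdot,t^0)$ is strongly regular at $(x^0,y^0,z^0)$, then the submersion hypothesis holds, and the same conclusion is true for the parametrization by $t$.*

*Proof.* Let $\gamma$ be any bi-Lipschitz parametrization of the zero set near $w^0$. Shorten the arc so that $F$ is a Lipschitz submersion along it and all coranks are at most $k$. We claim that the unit tangent has one-sided limits everywhere. We also claim that at a *corner*, where these limits differ, the corank is strictly larger than at all nearby points of the arc.

Fix a point of the arc and use the coordinates (2.3) there. Denote the arc in these coordinates by $\beta$, with $\beta(0)=0$. The function $H$ is a Lipschitz submersion everywhere, so by Lemma 3.2 it has finitely many unit zeros. Since $H(\beta(s))=-R(\beta(s))=o(\|\beta(s)\|)$, the one-sided cluster sets of $\beta/\|\beta\|$ are connected subsets of this finite set. Hence the limits
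$$v_\pm:=\lim_{s\to0\pm}\beta(s)/\|\beta(s)\|$$
exist.

By Lemma 3.2 and homogeneity, $(H,\|\cdot\|)$ satisfies (2.1) near $\beta(s)$ with one constant $M$ for all small $s>0$. Take points $w_1,w_2$ of the arc sufficiently close to $\beta(s)$, and put $\tilde w:=(\|w_2\|/\|w_1\|)w_1$. Then
$$\begin{aligned}\|w_2-\tilde w\|&\le M\|H(w_2)-H(\tilde w)\|\\ &\le M\Big(\|R(w_2)-R(w_1)\|+\frac{\|R(w_1)\|}{\|w_1\|}\|w_2-w_1\|\Big)\le\varepsilon(s)\|w_2-w_1\|,\end{aligned}\tag{4.3}$$
where $\varepsilon(s)\to0$ as $s\searrow0$.

In particular, $\|\beta\|$ is locally injective for small $s>0$, and so strictly increasing. If $w_2$ follows $w_1$, then $\tilde w-w_1$ is a positive multiple of $w_1$. Thus (4.3) gives $\beta'/\|\beta'\|\to v_+$ from the right. In the same way, $\beta'/\|\beta'\|\to-v_-$ from the left.

Suppose that the $\zeta$-component of $v_+$ vanishes. Then $H(-v_+)=0$, so $F(-\lambda v_+)=o(\lambda)$ as $\lambda\searrow0$. Metric regularity yields zeros of the form $-\lambda v_++o(\lambda)$. Hence $v_-=-v_+$, and there is no corner. The same argument applies to $v_-$. At a corner both vectors therefore have nonzero $\zeta$-component. Nearby points of the arc then have $\zeta\ne0$ and smaller corank. This proves the claims, and shows that there are no corners of corank zero.

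For the arclength parametrization, apply Lemma 4.5 with $T_j$ the set of parameters of corners of corank $j$.

Finally, let $F(\cdot,t^0)$ be strongly regular. Up to a strictly stationary term, $F$ equals $F(\cdot,t^0)+(t-t^0)D_tF(w^0)$. Hence $(F,t)$ is strongly regular, and $t$ is a bi-Lipschitz parameter of the arc. The derivative with respect to $t$ is the unit tangent divided by its $t$-component, which is bounded away from zero. Lemma 4.5 applies again. $\square$

### 4.3 Sharpness

All our examples have the form
$$\min_{x\in V}\ \tfrac12\langle x,Qx\rangle-\langle q(t),x\rangle\quad\text{s.t.}\quad x\in-K, \tag{4.4}$$
with $Q$ self-adjoint. Introduce $\xi:=x-z_-$ and subtract $Q\xi$ from the first component of the Kojima function. These bi-Lipschitz changes turn it into $(g(z,t),\xi)$, where
$$g(z,t):=z_++Qz_--q(t).$$
It therefore suffices to study $g$.

Note first that the hypothesis of Corollary 4.3 allows turning points of any corank. For $V=\mathbb S^p$, $QX=X-\frac2p(\operatorname{tr}X)I$ and $q(t)=tI$, the function $(g,\operatorname{tr}Z)$ is bi-Lipschitz. The zeros of $g$ are $(Z,t)=(sI,|s|)$, $s\in\mathbb R$.

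**Theorem 4.7.** *For a symmetric cone $K$ the following statements are equivalent:*

- (i) *for every problem (4.1), the Kojima function is a Lipschitz submersion at each zero where it is metrically regular,*
- (ii) *$K$ is irreducible.*

*Proof.* Theorem 4.2 gives (ii) $\Rightarrow$ (i). Let $K$ be reducible, and choose primitive idempotents $c_1,c_2$ in different simple ideals. With $e$ the unit of $V$, put
$$z^0:=e-c_1-c_2,\qquad Qx:=x-2\sum_{i=1}^2\langle c_i,x\rangle c_i,\qquad q(t):=z^0+t(c_1+c_2).$$
At $(z^0,0)$ we have $V_1=\mathbb Rc_1\oplus\mathbb Rc_2$. In the coordinates (2.4), with $\zeta=\zeta_1c_1+\zeta_2c_2$, we have $z_-=\exp(D_v)\zeta_-$. The model of $g$ is thus
$$H=D_vz^0+z'+\sum_{i=1}^2(|\zeta_i|-t)c_i.$$
Its reduced function is a nonzero multiple of $|\zeta_1|-|\zeta_2|$. From any point this expression can be increased or decreased at unit rate, so $g$ is metrically regular at $(z^0,0)$.

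On the other hand, $g$ vanishes at $(z^0+\zeta_1c_1+\zeta_2c_2,t)$ whenever $|\zeta_1|=|\zeta_2|=t$. The zero set contains four rays issuing from $(z^0,0)$ and is not locally an arc. $\square$

For $K=\mathbb R^2_+$ this is problem (1.1). Writing its constraints as one diagonal matrix does not contradict Corollary 4.3. Doing so adds an off-diagonal equation and multiplier, and the new Kojima function is not metrically regular at the origin.

**Example 4.8.** *Theorem 4.2 fails for $V=\mathbb S^2$ with two parameters.* In (4.4) take $Q=-\mathrm{id}$ and
$$q(t_1,t_2)=\begin{pmatrix}2t_1&t_2\\t_2&t_1\end{pmatrix}.$$
With $|Z|:=Z_+-Z_-$, the reduced function of $g$ is a nonzero multiple of
$$L(Z)=|Z|_{11}-2|Z|_{22}.$$
By the contingent derivative criterion [9, Theorem 2.1], $L$ is metrically regular if at every point the directional derivatives $1$ and $-1$ are attained in directions of uniformly bounded norm.

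At the origin use $L(\operatorname{Diag}[1,0])=1$ and $L(\operatorname{Diag}[0,1/2])=-1$. Elsewhere it suffices to consider unit matrices. With $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, dilations and rotations give
$$L'(Z;\pm Z)=\pm L(Z),\qquad L'(Z;\pm(JZ-ZJ))=\pm6|Z|_{12}.$$
The right-hand sides are continuous in $Z$ and vanish simultaneously only at multiples of $\operatorname{Diag}[\pm2,\pm1]$. Near these nonsingular matrices $L$ is $C^1$, and at them $\partial L/\partial Z_{11}=\pm1$. Compactness gives the uniform bound. Hence the Kojima function is metrically regular.

Its zero set is homeomorphic to the nontrivial cone $L^{-1}(0)$, which is invariant under $Z\mapsto-Z$. If $Z\ne0$ has trace zero, then $|Z|$ is a positive multiple of $I$ and $L(Z)<0$. The sign of the trace therefore disconnects every punctured neighborhood of the origin in $L^{-1}(0)$. So the zero set is not a two-dimensional manifold. $\square$

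**Example 4.9.** *The bound $2^k$ is attained for $V=\mathbb S^k$, even with $C^\infty$ data and strong regularity for fixed $t$.* Put $T_1:=\{0\}$. Given $T_j$, choose pairwise disjoint intervals $(s-\rho_s,s+\rho_s)$, $s\in T_j$, which miss $T_1\cup\dots\cup T_{j-1}$, and set
$$T_{j+1}:=\{s\pm2^{-i}\rho_s\mid s\in T_j,\ i\ge1\}.$$
Let $\phi$ be smooth, supported in $(-1,1)$ and equal to $1$ near $0$. Define
$$q_j(t):=\sum_{s\in T_j}\varepsilon_s(t-s)\,\phi\big((t-s)/\rho_s\big),$$
with $\varepsilon_s>0$ so small that the series converges uniformly with all derivatives. Take $Q=\mathrm{id}$ and $q(t)=\operatorname{Diag}[q_1(t),\dots,q_k(t)]$. Then $g(Z,t)=Z-q(t)$, and the solution is $Z=q(t)$, $X=q(t)_-$. It has corank $k$ at $t=0$ and a corner at every point of $T_1\cup\dots\cup T_k$.

Consider a local representation at a point of $T_j$, in either parametrization of Theorem 4.6. The members active arbitrarily close on the right and those active arbitrarily close on the left form disjoint families, since their derivatives at the corner differ. For $j<k$, each family is a local representation at some point of $T_{j+1}$. By downward induction, at least $2^{k-j+1}$ members are needed. At $t=0$ this gives $2^k$. $\square$

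We do not know whether $\tau$ in Theorem 4.2 can always be chosen linear, or whether a second parameter is admissible for complex Hermitian matrices.
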